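# Dynamic Epistemic Logic Games Beyond Public Actions: A Dichotomy for Observation Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** DEL games are turn-based games with imperfect information generated by an epistemic model and an action model. Distributed synthesis for LTLK goals is known to be 2EXPTIME-complete when all actions are public, and decidable for propositional actions under hierarchical information.

We show that both decidable cases belong to one dichotomy. An *architecture* says who sees more than whom of each agent's actions, and whose knowledge may occur in preconditions. It leaves the initial model and the initial worlds arbitrary. Synthesis is decidable for an architecture exactly when the team admits a certain ranking and the agents mentioned in preconditions are linearly ordered by what they see.

The 2EXPTIME bound survives when only the opponents act in public, provided that preconditions mention only agents who see all actions and that the goal does not nest knowledge operators of the other agents. For public actions we reduce the cost in the size of the game presentation from doubly to singly exponential. For round-robin games with public announcements we prove PSPACE-completeness for full LTLK and any set of initial worlds, which answers an open question.

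## 1 Introduction

| Type of DEL game | LTLK goals | Result |
|---|---|---|
| any fixed architecture | all | decidable iff ranked and linear (Th. 5) |
| public opponents, preconditions about full observers only | no nesting of partial observers' knowledge | 2EXPTIME-complete (Th. 14) |
| public actions | boundedly many temporal operators | EXPTIME-complete (Th. 14) |
| public announcements, round-robin | all | PSPACE-complete (Th. 15) |

*Table 1: Our results. The set of initial worlds is arbitrary throughout.*

Agents who cooperate against an adversary rarely do everything in the open. Think of guards who all watch the same intruder, who each received a confidential briefing, and who talk over private radio links. *Distributed strategy synthesis* asks whether such a team has strategies, each based on its user's own observations, that enforce a common goal. The problem is undecidable in general [21].

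Dynamic Epistemic Logic (DEL) describes how each action is perceived, so it is a natural language in which to look for decidable cases. DEL games were introduced for reachability goals in [14]. Maubert, Murano, Pinchinat, Schwarzentruber and Stranieri [13] extended them to the logic LTLK of linear time and knowledge. Their main theorem is that synthesis is 2EXPTIME-complete when all actions are public. They also prove decidability for propositional actions when the team is hierarchical, both initially and in its view of every action. Neither result covers the guards.

In this work we determine how far these assumptions can be relaxed, by taking into account *who performs* each action. A teammate's private action is computed from what she has seen, whereas an opponent's private action is a fresh source of uncertainty. We express this difference by a *ranking* of the team. An agent may observe the actions of teammates of equal or lower rank in any way. What she sees of higher agents, opponents included, must be shared by all teammates of at least her rank. Our main theorem says that an architecture is decidable if and only if it has a ranking and the agents mentioned in preconditions have linearly ordered views of the actions. As in [13], knowledge is evaluated over all histories, regardless of the team's strategies.

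When the opponents act in public, a single rank suffices, however the team communicates. This gives an algorithm that extends the 2EXPTIME bound of [13] and, for public actions, saves one exponential in the size of the presentation. The same construction handles round-robin public announcements. There PSPACE membership was proved in [13] for one initial world and a fragment of LTLK, and the removal of either restriction was left open.

**Related work.** The two cases of [13] were extended to concurrent DEL games and strategic logics in [15]. On explicit arenas, decidability is known for broadcast and public actions [17, 2], hierarchical information [21, 11, 5, 12] and recurring common knowledge [4]. A general but non-effective sufficient condition appears in [3]. Our decidable classes contain games whose information is not hierarchical and whose common-knowledge classes grow without bound.

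The closest classification is the information-fork criterion of Finkbeiner and Schewe [9] for process architectures. Our criterion differs because the initial state may be partly hidden (Example 6) and because actions have epistemic preconditions. Bollig et al. [7] recently classified two-process systems with unreliable links, which is a different model.

Several of our tools are borrowed. Coordinators who issue *prescriptions* come from decentralised control [19], where nested versions have also been studied [8]. The elimination of knowledge operators by subset constructions follows [16, 12]. Our first undecidability proof uses one-time pads as in [9] and propagates agreement along a chain as in [6]. The second stores data in the epistemic model, as is usual in epistemic planning [1].

**Plan.** Section 2 collects the results we use. Section 3 defines DEL games and architectures and states the dichotomy. Sections 4 and 5 prove its two directions. Sections 6 and 7 treat public opponents and public announcements, and Section 8 concludes.

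## 2 Preliminaries

### 2.1 Games with hierarchical observation

An *observation game* for players $1,\dots,k$ is played on a finite graph from a fixed position. In each round every player picks an action from a finite set, and Nature picks a successor $v$ allowed by these actions. Player $i$ then receives an observation $\beta_i(v)$. Strategies map sequences of observations to actions. The players win if they have strategies whose outcomes all lie in a given $\omega$-regular set of plays. The game is *hierarchical* if $\beta_{i+1}(v)$ determines $\beta_i(v)$ for all $i<k$.

**Theorem 1** ([21, 11]; see [5, Theorem 2]). *It is decidable whether the players win a hierarchical observation game.*

### 2.2 Temporal logic and automata

Fix a finite set of agents $Ag=T\uplus O$, made of a nonempty *team* $T$ and a set $O$ of *opponents*. The formulas of LTLK are
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid K_a\varphi .$$
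We use $\mathsf F$ and $\mathsf G$ as usual, and $\hat K_a=\neg K_a\neg$. LTL formulas have no $K_a$, and *epistemic* formulas have no $\mathsf X$ or $\mathsf U$. We rely on three standard facts.

- An LTL formula with $t$ temporal operators has a nondeterministic Büchi automaton with $2^{O(t)}$ states, whose transitions can be tested in polynomial time. This is the tableau construction [22], storing one truth value per temporal operator and a counter.
- A Büchi automaton with $s$ states can be turned into a deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities [20].
- A parity game with $m$ vertices and $p$ priorities can be solved in time $m^{O(p)}$ [23].

## 3 DEL games

### 3.1 Models and histories

An *epistemic model* $\mathcal M=(W,(\sim_a)_{a\in Ag},V)$ consists of a finite set of worlds, equivalence relations on it, and a valuation $V:W\to2^P$ over a finite set $P$ of propositions.

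An *action model* $\mathcal A=(E,(\sim_a)_{a\in Ag},\mathrm{pre},\mathrm{post})$ consists of a finite set of actions, equivalence relations on it, an epistemic formula $\mathrm{pre}(e)$ for each action, and a propositional formula $\mathrm{post}(e,p)$ for each action and proposition. The actions are *propositional* if no precondition contains a knowledge operator. An agent $a$ is a *full observer* if $\sim_a$ is the identity on $E$, and a *partial observer* otherwise. The actions are *public* if all agents are full observers.

Relations on $E$ extend letter by letter to words of equal length. *Histories* are words $wu\in WE^*$, defined by induction. Every world is a history. If a history $h$ satisfies $\mathrm{pre}(e)$, then $e$ is *available* at $h$, and $he$ is a history with
$$V(he)=\{p: V(h)\models \mathrm{post}(e,p)\}.$$
We put $wu\sim_a w'u'$ if $w\sim_a w'$ and $u\sim_a u'$. An epistemic formula $K_a\chi$ holds at $h$ if $\chi$ holds at all histories $h'\sim_a h$.

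A *play* $\pi$ is a word of $WE^\omega$ whose prefixes $\pi_0,\pi_1,\dots$ are histories. Temporal operators have their usual meaning along a play. We set $\pi,i\models K_a\psi$ if $\pi',i\models\psi$ for every play $\pi'$ with $\pi'_i\sim_a\pi_i$. This depends only on the history $\pi_i$.

### 3.2 Games and strategies

A variable $\mathit{turn}$ ranges over $Ag$, and each action $e$ sets it to a fixed agent $\mathrm{nxt}(e)$.

**Definition 2** ([13]). A *DEL game* is a tuple $(\mathcal M,\mathcal A,W_\iota,\varphi)$, with a nonempty set $W_\iota\subseteq W$ of initial worlds and an LTLK goal $\varphi$. Some action must be available at every history, and the following must hold.

- **(H1)** The variable $\mathit{turn}$ has the same value in all worlds.
- **(H2)** If $e\sim_a e'$ for some $a$, then $\mathrm{nxt}(e)=\mathrm{nxt}(e')$.
- **(H3)** If it is $a$'s turn at $h$ and $h\sim_a h'$, the same actions are available at $h$ and $h'$.

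The triple $(\mathcal M,\mathcal A,W_\iota)$ is the *presentation* of the game.

A strategy $\sigma_a$ chooses an available action at each history where it is $a$'s turn. It is *uniform* if it makes the same choice at $\sim_a$-equivalent histories. Given $\sigma=(\sigma_a)_{a\in T}$, a *$\sigma$-history* or *$\sigma$-play* is one that starts in $W_\iota$ and in which the team follows $\sigma$. The profile $\sigma$ is *winning* if all $\sigma$-plays satisfy $\varphi$. The *synthesis problem* asks whether the team *wins*, that is, has a winning profile of uniform strategies.

We assume that each action $e$ has an *owner* $\mathrm{own}(e)$, that it is available only on its owner's turn, and that all agents distinguish actions with different owners. This loses no generality. By (H1) and (H2) everyone knows whose turn it is, so we may replace the action model by one disjoint copy for each agent. We write $E_c$ for the set of actions owned by $c$.

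### 3.3 Architectures

**Definition 3.** An *architecture* consists of the partition $Ag=T\uplus O$, a preorder $\preceq_c$ on $Ag$ for each $c\in Ag$, and a set $B\subseteq Ag$. A DEL game *conforms* to it if

1. whenever $b\preceq_c a$ and $e,e'\in E_c$, $e\sim_a e'$ implies $e\sim_b e'$, and
2. every operator $K_b$ in a precondition has $b\in B$.

So $b\preceq_c a$ says that $a$ sees of $c$'s actions everything that $b$ sees. Nothing is required of $\mathcal M$, $W_\iota$ or $\varphi$.

**Definition 4.** An architecture is *ranked* if there is a function $r:T\to\{1,2,\dots\}$, extended by $r=\infty$ on $O$, such that for all $a,b\in T$ and $c\in Ag\setminus\{a\}$,
$$r(b)\le r(a)\ \text{ and }\ r(b)<r(c)\quad\Longrightarrow\quad b\preceq_c a. \tag{R}$$
It is *linear* if for all $a,b\in B$, either $a\preceq_c b$ for every $c$, or $b\preceq_c a$ for every $c$.

**Theorem 5.** *The synthesis problem for the DEL games conforming to a given architecture is decidable if and only if the architecture is ranked and linear. This condition can be tested in polynomial time, and a single algorithm covers all decidable architectures.*

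Games with public actions conform to the architecture in which $B=Ag$ and each $\preceq_c$ relates all agents. It is linear, and it is ranked by a constant function. The hierarchical propositional games of [13] have $B=\emptyset$ and are ranked by their hierarchy. With a constant ranking, (R) only asks that all team members have the same view of the opponents' actions.

**Example 6.** Let $T=\{a,b,c\}$, $O=\{o\}$ and $B=\emptyset$. Suppose that $a$ and $c$ have the same view of $o$'s actions, that $b$ sees less of them, and that $a$ and $b$ act in public. If $a$ overhears whatever $c$ tells $b$, then $r(b)=1$, $r(a)=r(c)=2$ is a ranking.

Now let $c$ talk to $b$ without $a$ listening. With a commonly known initial state, $a$ could reconstruct these messages from $c$'s strategy, so there is no information fork in the sense of [9]. Nevertheless the architecture is not ranked. Section 5 shows that one initial bit known only to $c$ makes it undecidable.

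## 4 DEL games with ranked linear architectures

We first use linearity to remove knowledge from preconditions, and then remove it from the goal. The ranking then lets us replace the team by a hierarchy of coordinators.

### 4.1 Finite monitors

A *monitor* is a deterministic finite automaton over $E$ with a labelling $\lambda$ of pairs (state, world). Writing $q(u)$ for the state reached on $u$, we require that $\lambda(q(u),w)=V(wu)$ if $wu$ is a history, and $\lambda(q(u),w)=\bot$ otherwise.

**Lemma 7.** *A monitor can be computed for every game that conforms to a linear architecture. If preconditions mention only full observers, it has at most $(2^{|P|}+1)^{|W|}$ states.*

*Proof.* By linearity, the relations on $E$ of the agents mentioned in preconditions form a chain. Let $\sim^1\subsetneq\dots\subsetneq\sim^m$ be those that are not the identity. For $u\in E^*$, let $\theta_0(u)$ be the map sending $w$ to $V(wu)$, or to $\bot$ if $wu$ is not a history. For $1\le j\le m$ put
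$$S_j(u)=\{\theta_{j-1}(v):v\sim^j u\},\qquad \theta_j(u)=(\theta_{j-1}(u),S_j(u)).$$
Let $\theta=\theta_m$. It takes finitely many values.

If $v\sim^j u$, then $S_l(v)=S_l(u)$ for all $l\ge j$. Therefore
$$\{\theta(v):v\sim^j u\}=\{(x,S_j(u),\dots,S_m(u)):x\in S_j(u)\}, \tag{1}$$
and this set is computable from $\theta(u)$. For a full observer the corresponding set is $\{\theta(u)\}$. By induction on a subformula $\chi$ of a precondition, the set of $w$ such that $wu$ is a history satisfying $\chi$ is thus computable from $\theta(u)$. Hence $\theta_0(ue)$ is computable from $\theta(u)$ and $e$.

Suppose that $\theta_{j-1}(ue)=g(\theta(u),e)$ for a computable $g$ and all $u,e$. Then
$$S_j(ue)=\{g(\theta(v),e'):v\sim^j u,\ e'\sim^j e\},$$
which is computable from $\theta(u)$ and $e$ by (1). By induction on $j$, so is $\theta(ue)$. The values reachable from $\theta(\varepsilon)$ form a monitor, labelled by their first component. For $m=0$ we get the stated bound, as in [13]. ∎

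Let $d(\varphi)$ be the largest number of nested operators $K_a$ in $\varphi$ with $a$ a partial observer. Let $\hat\varphi$ be the LTL formula obtained by regarding the subformulas $K_a\psi$ of $\varphi$ as propositions.

**Lemma 8.** *From a monitor with $N_0$ states one can compute a monitor whose labels also give the truth values of all subformulas $K_a\psi$ of $\varphi$. It has at most $N_{d(\varphi)}$ states, where $N_{j+1}=N_j2^{|Ag|N_j}$. The time needed is polynomial in $N_{d(\varphi)}$, in the size of the game, and in $2^t$, where $t$ is the number of temporal operators in $\varphi$.*

*Proof.* We treat subformulas from the inside out, so in $K_a\psi$ we may assume that $\psi$ is an LTL formula over the current labels. The continuations of a history $wu$ are the infinite paths from $q(u)$ on which $\lambda(\cdot,w)$ is never $\bot$. Call $(q,w)$ *good* if $\lambda(q,w)=\bot$ or all such paths from $q$ satisfy $\psi$. Good pairs are found by LTL model checking.

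Now $K_a\psi$ holds at $wu$ if and only if $(q(v),w')$ is good for all $w'\sim_a w$ and $v\sim_a u$. If $a$ is a full observer, this depends only on $(q(u),w)$, and we just extend the labels. Otherwise we first add to the state the set $\{q(v):v\sim_a u\}$, which is updated by the subset construction.

Adding one such set for every agent serves all subformulas whose outermost operator is a partial observer's and which have the same value of $d$. So the state space is enlarged only $d(\varphi)$ times. ∎

### 4.2 Coordinators

An agent need not observe her own actions, but she can deduce them. For $a\in T$, write $e\approx_a e'$ if $e\sim_a e'$ and, in case $e\in E_a$, also $e=e'$. Write $wu\approx_a w'u'$ if $w\sim_a w'$ and $u\approx_a u'$. Call a profile $\sigma$ *weakly uniform* if $\sigma_a(h)=\sigma_a(h')$ for all $a\in T$ and all $\sigma$-histories $h\approx_a h'$ at which it is $a$'s turn.

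**Lemma 9.** *The team wins if and only if it has a weakly uniform winning profile.*

*Proof.* Uniform profiles are weakly uniform. Conversely, let $\sigma$ be weakly uniform. By induction on length, $\sigma$-histories with $h\sim_a h'$ satisfy $h\approx_a h'$, because at each earlier turn of $a$ the two prefixes received the same action. So $\sigma_a$ is constant on the $\sigma$-histories in each $\sim_a$-class. By (H3) we can extend this value to the whole class, and choose a common available action on each remaining class. The resulting profile is uniform and has the same plays. ∎

Fix a ranking $r$ whose values on $T$ lie in $\{1,\dots,k\}$. For $i\le k$, put $e\equiv_i e'$ if

- $e$ and $e'$ have the same owner $c$ and $\mathrm{nxt}(e)=\mathrm{nxt}(e')$, and
- $e\sim_b e'$ for all $b\in T$ with $r(b)\le i$ and $r(b)<r(c)$.

These equivalences have three properties, where $a\in T$.

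- **(P1)** $\equiv_{i+1}$ refines $\equiv_i$.
- **(P2)** If $e\approx_a e'$, then $e\equiv_{r(a)}e'$.
- **(P3)** If $e\equiv_{r(a)}e'$ and $r(\mathrm{own}(e))>r(a)$, then $e\approx_a e'$.

(P1) and (P3) are immediate. (P2) is trivial when $a$ owns $e$, and otherwise follows from (H2) and (R).

We define an observation game $\mathcal H$ for $k$ players, called *coordinators*. Nature first chooses $w\in W_\iota$, and nobody observes it. The game then builds a history $wu$. A position stores:

- the world $w$, the turn, and the state $q(u)$ of the monitor from Lemma 8;
- the last move;
- for each $a\in T$, an equivalence relation $R_a$ on $W$, initially $\sim_a$.

A round on the turn of agent $c$ goes as follows.

1. If $c\in O$, Nature chooses an available action $e$.
2. If $c\in T$, coordinator $r(c)$ chooses a *prescription* $f:W\to E_c$. The game moves to a losing sink unless $f$ is constant on each $R_c$-class and $f(w)$ is available. The action played is $e=f(w)$. For every $a\in T$ with $r(a)\ge r(c)$, the relation $R_a$ is replaced by
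$$\{(v,v')\in R_a: f(v)\approx_a f(v')\}.$$
3. Coordinator $i$ observes the $\equiv_i$-class of $e$. If $r(c)\le i$, she also observes $f$.

The sink has its own observation, common to all. The coordinators win a play if it avoids the sink and its labels satisfy $\hat\varphi$. The game is finite, and it is hierarchical by (P1).

**Proposition 10.** *The team wins the DEL game if and only if the coordinators win $\mathcal H$.*

*Proof.* Let $\sigma$ be a uniform winning profile. We define strategies $\tau$ for the coordinators round by round, so that every $\tau$-history avoids the sink and builds a $\sigma$-history.

Let $z$ be an observation sequence of coordinator $i$ after which it is the turn of an agent $a$ with $r(a)=i$. The sequence $z$ contains all prescriptions issued so far for agents of rank at most $i$, so it determines $R_a$. Take two $\tau$-histories with observation $z$ that build $wu$ and $w'u'$, and suppose that $(w,w')\in R_a$. Then $wu\approx_a w'u'$. Indeed, the definition of $R_a$ takes care of the initial worlds and of the turns of agents of rank at most $i$, and (P3) takes care of the other turns. Hence $\sigma_a(wu)=\sigma_a(w'u')$.

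There is therefore a prescription $f$, constant on $R_a$-classes, with $f(w)=\sigma_a(wu)$ for every history $wu$ built by a $\tau$-history with observation $z$. Put $\tau_i(z)=f$. Every outcome of $\tau$ builds a $\sigma$-play, so $\tau$ is winning.

Conversely, let $\tau$ win $\mathcal H$. Each DEL history $wu$ is built by at most one $\tau$-history. If it is built by one and it is the turn of $a\in T$, put $\sigma_a(wu)=f(w)$, where $f$ is the next prescription of $\tau$. Define $\sigma$ arbitrarily elsewhere. The $\sigma$-plays are those built by $\tau$, so $\sigma$ is winning.

To check weak uniformity, let $wu\approx_a w'u'$ be $\sigma$-histories on $a$'s turn, and let $i=r(a)$. We claim that coordinator $i$ makes the same observations along both. If this holds up to some round, it also holds for all coordinators $j\le i$. So any prescription that one of them issues in the next round is the same in both histories. The two actions of that round are $\equiv_i$-equivalent by (P2). The claim follows by induction.

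Thus $R_a$ is the same in both histories. It contains $(w,w')$: we have $w\sim_a w'$, and for each prescription $f$ used to refine $R_a$, the actions $f(w)$ and $f(w')$ occur at the same place in $u$ and $u'$. Finally, coordinator $i$ issues the same next prescription in both histories, and it is constant on $R_a$-classes. So $\sigma_a(wu)=\sigma_a(w'u')$, and Lemma 9 applies. ∎

Together with Theorem 1, this proves the decidability part of Theorem 5.

## 5 DEL games with other architectures

Both reductions below follow the same conventions. The game has finitely many *control states*. Each belongs to one agent and has its own actions, which everyone distinguishes from the actions of other control states. There are two kinds of step.

- In a *public choice*, all agents distinguish the actions.
- When $c$ *sends a letter to* $d$, she has one action per letter, and all of them lead to the same control state. The agents $d'$ with $d\preceq_c d'$ distinguish these actions. All other agents confuse them.

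Both kinds conform to the architecture, the second by transitivity of $\preceq_c$. Everyone always knows the control state, so (H1) and (H2) hold. Unless stated otherwise, preconditions test only the control state, which gives (H3). Postconditions can run any finite automaton that reads the initial world and the actions. We call it the *referee*.

### 5.1 Architectures that are not ranked

For $b\in T$, let $U_b$ be the least set that contains $O$ and is closed under the following rule: if $c\in U_b$, $d\in T$ and $d\not\preceq_c b$, then $d\in U_b$. These are the agents whom information can reach from the opponents without $b$ seeing it. Note that $b\notin U_b$.

An *obstruction* is a triple $(a,b,c)$ with
$$a,b\in T,\qquad a,c\in U_b,\qquad c\ne a,\qquad b\not\preceq_c a.$$

**Lemma 11.** *An architecture is ranked if and only if it has no obstruction.*

*Proof.* Let $r$ be a ranking and $b\in T$. If $r(c)>r(b)$ and $d\in T$ has $r(d)\le r(b)$, then (R) gives $d\preceq_c b$. Hence all members of $U_b$ have rank above $r(b)$, and (R) excludes obstructions.

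Conversely, assume that there is no obstruction, and let $a,b\in T$.

*If $a\notin U_b$, then $U_b\subseteq U_a$.* We use induction on the construction of $U_b$. Suppose that $d$ enters $U_b$ through some $c\in U_b\cap U_a$, so $d\not\preceq_c b$. Since $a\notin U_b$, we have $a\preceq_c b$. Hence $d\not\preceq_c a$, and $d\in U_a$.

*If $a\in U_b$, then $U_a\subsetneq U_b$.* Suppose that $d$ enters $U_a$ through some $c\in U_a\cap U_b$, so $d\not\preceq_c a$. Then $c\neq a$, and $b\preceq_c a$ because $(a,b,c)$ is not an obstruction. Hence $d\not\preceq_c b$, and $d\in U_b$. The inclusion is strict because $a\notin U_a$.

Put $r(b)=|Ag\setminus U_b|$ for $b\in T$. By the two claims, an agent $c$ lies in $U_b$ exactly when $r(c)>r(b)$. Let $a,b,c$ satisfy the premise of (R). If $r(b)<r(a)$, then $a,c\in U_b$, and $b\preceq_c a$ since there is no obstruction. If $r(b)=r(a)$, then $c\in U_a$ and $b\notin U_a$, so again $b\preceq_c a$. ∎

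This gives the polynomial-time test in Theorem 5, since linearity can be checked directly.

**Proposition 12.** *If an architecture is not ranked, synthesis is undecidable for it, even with propositional actions, two worlds, and the goal $\mathsf G\neg\mathit{lose}$.*

*Proof.* Take a deterministic Turing machine started on a blank two-way tape, with its head on cell 1. Encode configurations over the usual alphabet $\Gamma$ of tape symbols and pairs (state, symbol). Let $\Box$ be the blank and $s$ the pair (initial state, $\Box$). Let $\gamma:\Gamma^3\to\Gamma$ compute the next content of a cell from the cell and its two neighbours. A letter is *halting* if it contains the halting state, and we assume that $s$ is not halting.

Define a length-preserving map $F$ on $\Gamma^+$ by
$$F(x)_i=\begin{cases}x_i&\text{if $x_i$ is halting,}\\ \gamma(x_{i-2},x_{i-1},x_i)&\text{otherwise,}\end{cases}$$
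where $x_0=x_{-1}=\Box$. Up to the time the machine halts, letter $i$ of $F^j(s\Box^{n-1})$ is the content of cell $i-j$ at time $j$. This follows by induction on $j$, as the cells to the left of $1-j$ are still blank at time $j$.

Put $\chi(x)=1$ if some $F^j(x)$ with $j\ge0$ contains a halting letter, and $\chi(x)=0$ otherwise. Halting letters persist, so $\chi(F(x))=\chi(x)$. The machine halts if and only if $\chi(x)=1$ for some $x\in s\Box^*$.

*The game.* Let $(a,b,c)$ be an obstruction. The three agents are distinct. Each member of $U_b$ is the end of a *route* $d_0,\dots,d_\ell$ with $d_0\in O$ and $d_{j+1}\not\preceq_{d_j}b$ for all $j$. Fix a route to $a$, starting at an opponent $o$, and a route to $c$. To *pass* a letter along a route, each agent on it in turn sends a letter to the next. Agent $b$ sees none of these letters.

There are two worlds $w_0$ and $w_1$. Both are initial, they have different valuations, and only $c$ distinguishes them. Round $i$ has four steps.

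1. A letter of $\Gamma$ is passed along the route to $a$. Let $x_i$ be the letter sent by $o$. The rule is that all later senders repeat $x_i$.
2. A letter is passed along the route to $c$. The rule is that all senders send $x_i$.
3. Agent $c$ sends a letter $y_i$ to $b$. The rule is that $y_i=x_i$ in $w_0$, and $y_i=F(x)_i$ in $w_1$. Agent $a$ does not see this letter.
4. Agent $o$ publicly chooses whether to continue or to stop.

After a stop, $o$ chooses a bit $\kappa$, which is passed along the route to $a$ under the same rule as in step 1. Then $a$ publicly chooses a bit $z$, agent $b$ publicly chooses a bit $v$, and the game enters a sink. The *final test* requires that

- $z\oplus\kappa=v$,
- $v=0$ if $x\in s\Box^*$, and
- $v=1$ if $x$ contains a halting letter.

The referee sets $\mathit{lose}$ if the first violation of a rule is by a team member, or if no rule is violated and the final test fails.

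*Suppose that the machine does not halt.* Team members follow the rules, which they can do from their own observations. At the end, $a$ plays $\chi(x)\oplus\kappa$ and $b$ plays $\chi(y)$, each computed from what she received. If no opponent violates a rule, then $\chi(x)=\chi(y)$ and the test succeeds. So the team wins.

*Suppose that the team wins.* Consider the plays in which the opponents obey the rules and eventually stop. The team obeys the rules in these plays too, and there is one such play for each world, each $x\in\Gamma^+$ and each $\kappa$.

What $a$ has observed before her final choice depends only on $(x,\kappa)$. So $z\oplus\kappa=\alpha(x,\kappa)$ for some function $\alpha$. What $b$ has observed before her final choice depends only on $(y,z)$. So $v=\beta(y,z)$ for some function $\beta$. The test gives
$$\alpha(x,\kappa)=\beta\bigl(y,\alpha(x,\kappa)\oplus\kappa\bigr)\qquad\text{for } y\in\{x,F(x)\}. \tag{2}$$

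Assume that $\alpha(x,0)=\alpha(x,1)=0$. Taking $y=F(x)$ in (2) gives $\beta(F(x),0)=\beta(F(x),1)=0$. Applying (2) to the input $F(x)$ in world $w_0$ then gives $\alpha(F(x),0)=\alpha(F(x),1)=0$.

The test forces $\alpha=0$ on $s\Box^*$, hence on all its iterates under $F$. It also forces $\alpha=1$ on words with a halting letter. So the machine does not halt. ∎

### 5.2 Architectures that are not linear

**Proposition 13.** *If an architecture is not linear, synthesis is undecidable for it, even with one world and the goal $\mathsf F\,\mathit{win}$.*

*Proof.* There are $a,b\in B$ and agents $c,c'$ with $a\not\preceq_c b$ and $b\not\preceq_{c'}a$. So $c$ can send $a$ a bit that $b$ does not see, and $c'$ can send $b$ a bit that $a$ does not see.

We simulate a deterministic machine with one queue, initially empty. An instruction appends a given letter, or removes the first letter and branches on it, or halts. Removing from an empty queue blocks the machine. Halting is undecidable, since these machines simulate tag systems [18].

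*Appending.* Agent $c$ sends a bit to $a$, and then $c'$ sends a bit to $b$. Number the append instructions in the order of their execution. Let $i$ be the number of the first one in which $a$ was sent 1, and let $j$ be the same for $b$. Each is $\infty$ if there is no such instruction. The referee maintains propositions for $i<j$ and for $j<i$. It also maintains propositions $p_\gamma$, saying that $j$ is finite and that the $j$-th appended letter was $\gamma$.

*Removing.* First $a$ makes a public choice. For each letter $\gamma$ she has an action with the additional precondition
$$\rho_\gamma=\hat K_a\bigl((j<i)\wedge p_\gamma\wedge K_b\neg(i<j)\bigr).$$
Next $b$ has a public action with the additional precondition $\hat K_b\neg(j<i)$. It leads to the instruction that follows the removal of $\gamma$. Each of the two agents also has a public default action, available exactly when none of her other actions is, which leads to a sink. Every precondition concerns its owner's own knowledge, so (H3) holds.

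*Correctness.* Consider a history $h_0$ in which all bits sent were 0, at the start of an instruction. We show by induction that $h_0$ has followed the run of the machine, and that the following invariant holds. Suppose that the queue holds the letters numbered $\ell,\dots,m$. Then the histories with the same control states and public choices as $h_0$ form a product $X\times Y$, where $X$ and $Y$ are sets of bit strings sent to $a$ and to $b$. Moreover, $i$ on $X$ and $j$ on $Y$ both take exactly the values $\ell,\dots,m,\infty$.

At $(x,y)$, agent $a$ considers $\{x\}\times Y$ possible, and $b$ considers $X\times\{y\}$ possible. Appending replaces $X$ and $Y$ by $X\{0,1\}$ and $Y\{0,1\}$. This adds the value $m+1$ and preserves the invariant.

Now consider a removal. If the queue is empty, no $\rho_\gamma$ holds and the game enters the sink. Otherwise $K_b\neg(i<j)$ holds exactly when $j=\ell$. So $\rho_\gamma$ holds exactly when $i>\ell$ and the $\ell$-th letter is $\gamma$. At $h_0$ only the correct action is available, and it deletes from $X$ the strings with $i=\ell$. After this, $\hat K_b\neg(j<i)$ holds exactly when $j>\ell$. So $b$'s action is available at $h_0$ and deletes from $Y$ the strings with $j=\ell$. The invariant is restored.

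The referee sets $\mathit{win}$ if the first 1 of the play is sent by an opponent, or if the halting instruction is reached before any 1 is sent. If the machine halts, the team wins by always sending 0. If it does not halt, no play in which the opponents always send 0 is winning. ∎

This completes the proof of Theorem 5.

## 6 DEL games with public opponents

A game has *public opponents* if every team member distinguishes each opponent's action from all other actions. The team's own actions may be observed in any way.

**Theorem 14.** *Consider DEL games with public opponents whose preconditions mention only full observers. Let $n$ be the size of the game including its goal $\varphi$, let $t$ be the number of temporal operators in $\varphi$, and let $d=d(\varphi)$. Synthesis can be solved*

- *in time $2^{\mathrm{poly}(n)\cdot2^{O(t)}}$ if $d=0$, and*
- *in $(d+1)$-fold exponential time for each fixed $d\ge1$.*

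*In particular it is 2EXPTIME-complete for $d\le1$. For public actions and any fixed bound $t\geq 1$, it is EXPTIME-complete.*

Public actions give $d=0$. For them, the procedure of [13] is doubly exponential in the presentation as well as in the goal.

*Proof.* The game conforms to a linear architecture ranked by the constant 1. By Lemmas 7 and 8 we obtain a monitor for $\varphi$ with $N$ states, where $N$ is $(d+1)$-fold exponential in a polynomial of $n$.

The game $\mathcal H$ has a single coordinator. On an opponent's turn she observes the action. On a team member's turn she observes her own prescription and whose turn comes next. Hence an observation sequence $z$ determines, for each $w\in W$, a word $z[w]\in E^*$, obtained by copying the opponents' actions and applying the prescriptions to $w$. Let $L$ be the set of $w\in W_\iota$ such that $w\,z[w]$ is a history that yields the observation $z$.

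We define a game $\mathcal P$ of perfect information, with positions
$$\bigl(c,\ (R_a)_{a\in T},\ (q_w)_{w\in W},\ L\bigr).$$
Here $c$ is the turn and $q_w=q(z[w])$. Each component can be updated from the position and the next observation.

- If $c\in T$, the coordinator chooses a prescription that is constant on $R_c$-classes and gives an available action for every $w\in L$. She loses if there is none.
- On every turn, Nature then chooses a next observation that keeps $L$ nonempty.

The coordinator wins a play if, for every $w$ that stays in $L$ forever, the sequence of labels $\lambda(q_w,w)$ satisfies $\hat\varphi$.

Her strategies that always have a legal move in $\mathcal P$ correspond to her strategies that avoid the sink in $\mathcal H$. The outcomes in $\mathcal H$ correspond to pairs of an outcome in $\mathcal P$ and a world that stays in $L$. So the two games have the same winner.

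Counting the intermediate positions that hold a prescription, $\mathcal P$ has at most $N^{|W|}2^{\mathrm{poly}(n)}$ positions. Its losing plays are recognised by a Büchi automaton that guesses $w$, checks that $w$ stays in $L$, and runs an automaton for $\neg\hat\varphi$ on the labels of $w$. This automaton has $s=|W|\,2^{O(t)}$ states. It reads the monitor states from the positions, so $s$ does not depend on $N$.

Determinising it and solving the product parity game takes time
$$\bigl(N^{|W|}\,2^{\mathrm{poly}(n)}\,2^{O(s\log s)}\bigr)^{O(s)},$$
which gives both upper bounds.

The lower bounds already hold for public actions. 2EXPTIME-hardness is proved in [13], and EXPTIME-hardness for goals $\mathsf F\chi$ with $\chi$ epistemic is proved in [14]. ∎

## 7 DEL games with public announcements

*Public announcements* are public actions that change no variable except $\mathit{turn}$. A game is *round-robin* if the turn goes through all agents in a fixed circular order.

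**Theorem 15.** *For round-robin DEL games with public announcements, arbitrary sets of initial worlds and arbitrary LTLK goals, synthesis is PSPACE-complete.*

Hardness holds already in the special case treated in [13]. For the upper bound we show that $\mathcal P$ can be cut at polynomial depth. We use a known stuttering property of LTL (see [10]).

**Lemma 16.** *Let $\psi$ be an LTL formula with at most $t$ temporal operators, and let $j>t$. For all finite words $u,v$ with $v$ nonempty and all infinite words $z$, we have $uv^jz\models\psi$ if and only if $uv^{j+1}z\models\psi$.*

*Proof.* We use induction on $\psi$. Atoms and Boolean operators are immediate. Write the two words as $(uv)v^{j-1}z$ and $(uv)v^jz$. For $\mathsf X\psi'$, drop the first letter and apply the induction hypothesis with $j-1$.

For $\psi_1\mathsf U\psi_2$, the hypothesis shows that both words give $\psi_1$ and $\psi_2$ the same values at the positions inside $uv$. After $uv$ the second word continues as $v^jz$, which is how the first continues after $u$. So the values along the second word are those along the first with one block repeated. This does not change the value of the until formula at the start. ∎

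As a monitor we take the pairs $(S,c)$, where $S\subseteq W$ is the set of surviving worlds and $c$ is the turn. Transitions are computable in polynomial time. All agents are full observers, so Lemma 8 adds labels but no states.

These labels are computable in polynomial space. To evaluate $K_a\psi$, we search on the fly for an accepting lasso in the product of the monitor with an automaton for $\neg\psi$, using Savitch's theorem and recursive calls for the inner labels. The recursion has depth at most $|\varphi|$, and each level uses polynomial space.

A position of $\mathcal P$ now consists of the turn and the sets $R_a$, $S_w$ and $L$, where $q_w=(S_w,c)$. These sets only shrink during a play. Divide plays into *cycles* of $|Ag|$ turns, and call a cycle *idle* if none of the sets changes in it. A play has at most $(|T|+1)|W|^2+|W|$ cycles that are not idle. Because the game is round-robin, all idle cycles from a given position produce the same block $I$ of positions.

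Let $t$ be the number of temporal operators in $\varphi$. Define $\mathcal P'$ by stopping $\mathcal P$ as soon as $t+2$ consecutive idle cycles have been played. The winner is then the winner of the play that idles forever from that point.

**Lemma 17.** *The coordinator wins $\mathcal P$ if and only if she wins $\mathcal P'$.*

*Proof.* Let $h$ be a history of $\mathcal P$ that ends with $t+1$ idle cycles. By Lemma 16, inserting further copies of $I$ after $h$ does not change the winner of any play. So for a cycle $\rho$ that is not idle, whether the coordinator wins from $hI^j\rho$ does not depend on $j$.

Consider the game $\mathcal C_h$ that lasts one cycle from $h$. The coordinator wins it if the cycle is some non-idle $\rho$ and she wins $\mathcal P$ from $h\rho$, or if the cycle is idle and $hI^\omega$ is winning. We claim that she wins $\mathcal C_h$ exactly when she wins $\mathcal P$ from $h$.

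Suppose that she wins $\mathcal C_h$. She repeats her strategy until a non-idle cycle occurs, and wins from there. If none ever occurs, then her strategy allows an idle cycle, so $hI^\omega$ is winning.

Conversely, let $\tau$ win $\mathcal P$ from $h$. If $hI^\omega$ is winning, the first cycle of $\tau$ wins $\mathcal C_h$. Otherwise $\tau$ does not allow idling forever. So there is a $\tau$-history, consisting of $h$ followed by idle cycles, after which $\tau$ allows no idle cycle. The next cycle of $\tau$ from that history wins $\mathcal C_h$.

The lemma follows from the claim by backward induction on the finite tree of $\mathcal P'$. ∎

*Proof of Theorem 15.* Plays of $\mathcal P'$ have polynomial length, and its positions and moves have polynomial size. A leaf is evaluated by checking $\hat\varphi$ on at most $|W|$ ultimately periodic words of polynomial size, whose labels are computable in polynomial space. A depth-first search therefore solves $\mathcal P'$ in polynomial space. ∎

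## 8 Conclusion

Public actions and hierarchical propositional actions are two cases of one condition: the team is ranked, and the agents mentioned in preconditions have linearly ordered views. Among architectures this condition is also necessary. Under the restrictions on knowledge operators in Theorem 14, the 2EXPTIME bound needs only the opponents to act in public.

Some questions remain. We have not determined the exact complexity for several ranks, nor whether the bound of Theorem 14 is tight for $d\ge2$. The necessity of the ranking uses two initial worlds, and we do not classify architectures when only one is allowed. Finally, our results concern turn-based games in which knowledge does not depend on the team's strategies.
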